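# Sample Average Approximation of Sub-Exponential Expected Value Constraints with Arbitrarily Heavy-Tailed Lipschitz Moduli

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately sample average approximation (SAA) with $N$ scenarios recovers the feasible region of an expected value constraint over a compact subset of $\mathbb R^k$. The constraint function must satisfy Bernstein's moment condition at each point and be Lipschitz continuous in each scenario. Its Lipschitz modulus $\phi$ may have any distribution and need not be integrable. We give an explicit error bound. For each distribution of $\phi$ it is optimal in the worst case, up to absolute constants in the error and the failure probability, once $\phi$ and $N$ exceed explicit thresholds. In this worst-case sense, SAA is consistent exactly when $\Pr\{\log\phi>y\}=o(1/y)$, has error of order $N^{-1/2}$ exactly when this tail is $O(1/y^2)$, and converges exponentially fast exactly when $\phi$ has a finite moment of some positive order. Under the last condition we also treat constraints on conditional value-at-risk (CVaR).

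*Key words:* Sample average approximation; Expected value constraint; Convergence rate; Lower bound; Heavy tails; Conditional value-at-risk

## 1 Introduction

Our subject is the stochastic program

$$\min_{x\in X}\{f(x): g(x):=\mathbb E[G(x,\omega)]\le q\},\tag{1}$$

where $X\subset\mathbb R^k$ has diameter at most $D$, and the scenario $\omega\in\Omega$ has distribution $P$. Budgets on expected recourse cost take this form, and so do CVaR constraints once a variable is added [11].

The SAA method draws an iid sample $\omega_1,\dots,\omega_N$ and replaces $g$ by $g_N(x):=N^{-1}\sum_iG(x,\omega_i)$. Put $X^\epsilon:=\{x\in X:g(x)\le q+\epsilon\}$ and $X_N^0:=\{x\in X:g_N(x)\le q\}$. The approximation is accurate to tolerance $\epsilon$ if

$$X^{-\epsilon}\subseteq X_N^0\subseteq X^\epsilon.\tag{2}$$

The basic estimate is due to Wang and Ahmed [13, Proposition 2]. They assume that $X$ is compact and that $G(\cdot,\omega)$ has a Lipschitz modulus $\phi(\omega)$. They also assume that $\phi$ and each $G(x,\cdot)$ have moment generating functions (MGFs) that are finite near zero. Their lower bound on the probability of (2) is

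$$1-2\Big(1+D^k\big(1+4\,\mathbb E[\phi]/\epsilon\big)^k\Big)e^{-N\epsilon^2/(8\sigma_0^2)},\tag{3}$$

where $\sigma_0^2$ bounds the variances of $\phi$ and of every $G(x,\cdot)$. The proof uses a quadratic approximation of the rate function, so (3) should be read for small $\epsilon$.

In this paper we remove every moment assumption on $\phi$ and determine the resulting worst-case error. Suppose each $G(x,\cdot)$ satisfies Bernstein's condition with variance bound $\sigma^2$ and scale $b\ge\sigma$. Let $\Phi$ be nonincreasing with $\Pr\{\phi>\Phi(u)\}\le u$. For $\beta\in(0,1/4]$ write

$$\rho:=\sigma^2/b^2,\qquad t:=\log(1/\beta),\qquad a(u):=\log\big(e+2D\Phi(u)/\sigma\big),$$

and define

$$R_N(\beta):=\sigma\sqrt{\frac tN}+\frac{bt}{N}+\frac{bk\,a(\beta/N)}{N}+b\int_0^\rho\log\frac{e\rho}{u}\,\min\Big\{1,\sqrt{\frac{k\,a(u)}{Nu}}\Big\}\,du.\tag{4}$$

With absolute constants $C,c>0$, we prove the following.

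- If $N\rho\ge1$, then (2) holds for $\epsilon=CR_N(\beta)$ with probability at least $1-8\beta$ (Proposition 2).
- If $N\rho\ge k\log^2(ek)$ and $\Phi\ge b^2/(\sigma D)$, then some problem with the same parameters violates (2) for $\epsilon=cR_N(\beta)$ with probability at least $c\beta$ (Proposition 5).

The modulus therefore matters only through its logarithm, and (4) yields the three criteria in the abstract. If $\mathbb E[\phi^p]<\infty$ for some $p>0$, we also sharpen (3) for small $\epsilon$. The prefactor no longer depends on $\epsilon$, the variance of $\phi$ disappears, and the constant $8$ becomes $2+\delta$ for any $\delta>0$ (Proposition 3).

Several lines of work bear on this question. The discretization argument behind (3), with its exponential moment of the modulus, appears in Shapiro and Xu [12]. The closest later work is that of Oliveira and Thompson [8,9], who treat stochastic constraints with a square-integrable modulus. Their deviation bounds are proportional to its root mean square, population and empirical. The deterministic sample sizes derived in [8] use a higher moment and contain a power of $1/\beta$. Krätschmer [6] also assumes a square-integrable modulus, and Jiang, Chen and Yang [5] obtain polynomial rates under heavy tails. These papers need no exponential moments of $G(x,\cdot)$, so their results and ours do not contain one another. Cheng, Zheng, Molinaro and Basu [3] give matching upper and lower bounds for a deterministic modulus. Liu and Tong [7] avoid metric entropy for optimal solutions of convex programs. Adamczak's inequality [1] gives exponential tails for unbounded empirical processes, but requires an envelope with a finite exponential Orlicz norm, which we do not have. To our knowledge, neither the two-sided estimate (4) nor the three criteria have appeared before.

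Section 2 proves the upper bounds, first in general and then for CVaR constraints. Section 3 proves the lower bound and the criteria. Section 4 gives a portfolio example, and Section 5 concludes.

## 2 Convergence Results

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. We use Bernstein's inequality in the following form [2, Theorem 2.10]. If $Y_1,\dots,Y_N$ are iid and $\mathbb E|Y_1|^n\le\frac12n!\,v\lambda^{n-2}$ for all integers $n\ge2$, then for $y>0$,

$$\Pr\Big\{\Big|\sum_i(Y_i-\mathbb EY_i)\Big|>\sqrt{2Nvy}+\lambda y\Big\}\le2e^{-y}.\tag{5}$$

We also use two standard volume estimates, valid in any norm on $\mathbb R^k$. A set of diameter at most $D$ contains a $\nu$-net with at most $(1+2D/\nu)^k$ points. The unit ball contains at least $r^{-k}$ points at pairwise distances at least $r$.

Our method is to sort the scenarios by the size of their modulus and to discretize $X$ separately for each class. Within a class we use chaining [4]. The sorting is related to Ossiander's adaptive truncation [10].

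### 2.1 The General Case

We work under the following assumptions.

- **(A1)** $X\subset\mathbb R^k$ is nonempty and compact, with diameter at most $D>0$ in a fixed norm.
- **(A2)** Each $G(x,\cdot)$ is measurable and integrable. There are constants $0<\sigma\le b$ such that $Z(x,\omega):=G(x,\omega)-g(x)$ satisfies
$$\mathbb E|Z(x,\omega)|^n\le\tfrac12n!\,\sigma^2b^{n-2}\qquad\text{for all }x\in X,\ n\ge2.$$
- **(A3)** There is a measurable $\phi:\Omega\to[0,\infty)$ with $|G(x_1,\omega)-G(x_2,\omega)|\le\phi(\omega)\|x_1-x_2\|$ for all $x_1,x_2,\omega$. The function $\Phi:(0,1)\to(0,\infty)$ is nonincreasing and satisfies $\Pr\{\phi>\Phi(u)\}\le u$ for all $u$.

Every finite $\phi$ admits such a $\Phi$. The hypotheses of [13] imply (A1)–(A3). Indeed, they make
$$|Z(x_0,\omega)|+D(\phi(\omega)+\mathbb E\phi)$$
an upper bound on all $|Z(x,\omega)|$ with a finite MGF near zero. So (A2) holds with any positive $\sigma^2\ge\sup_x\operatorname{Var}G(x,\omega)$ and a large enough $b$.

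Let $\Delta_N:=\sup_{x\in X}|g_N(x)-g(x)|$. If $\Delta_N\le\epsilon$, then (2) holds for every $q$.

Fix $\theta\in(0,1]$ and $\beta\in(0,1/4]$, and define

$$u_j:=\theta\rho\,4^{-j-1}\ \ (j\ge0),\qquad h(u):=k\log\Big(e+\frac{2D\Phi(u)}{\theta\sigma}\Big)+t,\qquad m(u):=6b\log\frac{e\rho}{u}.$$

Let $T(u)\subseteq X$ be a net of mesh $\theta\sigma/\Phi(u)$ with $|T(u)|\le e^{h(u)-t}$.

When $\phi$ is not integrable, $g$ need not be Lipschitz continuous, so we center $G$ differently. Put

$$E_0:=\{\phi\le\Phi(u_0)\},\qquad g_0(x):=\mathbb E[G(x,\omega)\mid E_0],\qquad W:=G-g_0.$$

Then $g_0$ is $\Phi(u_0)$-Lipschitz. Since $P(E_0)\ge3/4$, we have $|g_0-g|\le2\sigma$. The functions $W(\cdot,\omega)$ are continuous, and $W(x,\cdot)$ is bounded in $L^2$ uniformly in $x$. Hence $g$ is continuous and the suprema below are measurable.

For a measurable $A\subseteq\Omega$ let

$$S_A(x):=\sum_{i=1}^N\Big(W(x,\omega_i)1_A(\omega_i)-\mathbb E[W(x,\omega)1_A(\omega)]\Big).$$

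Note that $S_\Omega=N(g_N-g)$.

**Lemma 1** *Suppose (A1)–(A3) hold. Let $x\in X$, $0<u\le\rho$ and $P(A)\le u$. Put $U(x,\omega):=[\,|W(x,\omega)|-m(u)\,]_+$. Then*

$$\mathbb E\,e^{U(x,\omega)/(4b)}\le1+u,\qquad \mathbb E\big[|W(x,\omega)|^n1_A\big]\le u\,n!\,(2m(u))^n\quad(n\ge1).$$

**Proof.** Summing the moments in (A2) gives $\mathbb E\big[e^{|Z|/(2b)}-1-|Z|/(2b)\big]\le\rho/4$. Since $e^y-1-y\ge e^y/2$ for $y\ge2$, Markov's inequality yields

$$\Pr\{|Z|>4b+z\}\le\rho\,e^{-z/(2b)},\qquad z\ge0.\tag{6}$$

As $|W|\le|Z|+2b$, it follows that $\Pr\{U>z\}\le ue^{-z/(2b)}$. Hence $\mathbb EU^n\le u\,n!\,(2b)^n$ for $n\ge1$. The first claim follows by summing the exponential series. The second follows from $|W|1_A\le m(u)1_A+U$ and $2b\le m(u)$. □

**Lemma 2** *Suppose (A1)–(A3) hold. Let $0<u\le u_0$, let $A\subseteq\{\phi\le\Phi(u)\}$ have $P(A)\le v$, and let $y:=h(u)+j$ with $j\ge0$. With probability at least $1-\beta e^{-j}$, every $x\in X$ and its nearest point $x'\in T(u)$ satisfy*

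$$|S_A(x)-S_A(x')|\le C\theta\sigma\big(\sqrt{Nvy}+y\big).$$

**Proof.** Let $\nu:=\theta\sigma/\Phi(u)$ and $T_0:=T(u)$. For $l\ge1$ choose a $2^{-l}\nu$-net $T_l$ with $|T_l|\le e^{(l+1)(h(u)-t)}$.

On $A$, the function $W(\cdot,\omega)$ is $2\Phi(u)$-Lipschitz. So for a pair in $T_l\times T_{l-1}$ at distance at most $3\cdot2^{-l}\nu$, the increment of $W1_A$ is bounded by $6\theta\sigma2^{-l}1_A$. Apply (5) at level $(2l+2)y$ to all such pairs. Outside an event of probability at most
$$\sum_{l\ge1}2e^{-(2l+2)(t+j)}\le\beta e^{-j},$$
every corresponding increment of $S_A$ is at most $C\theta\sigma\,l\,2^{-l}(\sqrt{Nvy}+y)$.

Now sum these increments along the nearest points to $x$ in $T_0,T_1,\dots$, using the continuity of $S_A$. □

**Proposition 1** *Suppose (A1)–(A3) hold and $N\ge1/(\theta\rho)$. With probability at least $1-8\beta$,*

$$\Delta_N\le(1+C\theta)\,\sigma\sqrt{\frac{2h(u_0)}N}+C\log\frac e\theta\cdot\frac{b\,h(\beta/N)}{N}+C\int_0^{u_0}\psi(u)\,du,\tag{7}$$

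*where $\psi(u):=m(u)\min\{1,\sqrt{h(u)/(Nu)}\}$.*

**Proof.** Note that $\psi$ is nonincreasing and that $\beta/N\le u_0$. Let $J\ge0$ be the least integer with $Nu_{J+1}<h(u_{J+1})$. Partition $\Omega$ into $E_0$ and the classes

$$E_j:=\{\Phi(u_{j-1})<\phi\le\Phi(u_j)\}\quad(1\le j\le J),\qquad E_\infty:=\{\phi>\Phi(u_J)\}.$$

*Step 1: the classes $E_1,\dots,E_J$.* Here $P(E_j)\le u_{j-1}=4u_j$ and $Nu_j\ge h(u_j)\ge1$. Let $y:=h(u_j)+j$. Apply (5) at level $y$ to each point of $T(u_j)$, with the moments from Lemma 1, and then apply Lemma 2. With probability at least $1-3\beta e^{-j}$,

$$\sup_X|S_{E_j}|\le Cm(u_j)\big(\sqrt{Nu_jy}+y\big)\le Cm(u_j)\sqrt{Nu_j}\,\big(\sqrt{h(u_j)}+j\big).$$

We have $\sum_{j\ge1}j\,m(u_j)\sqrt{u_j}\le Cm(u_1)\sqrt{u_1}$. Therefore, with probability at least $1-2\beta$,

$$\sum_{j=1}^J\sup_X|S_{E_j}|\le C\sum_{j=1}^Jm(u_j)\sqrt{Nu_jh(u_j)}=CN\sum_{j=1}^Ju_j\psi(u_j)\le CN\int_0^{u_0}\psi.\tag{8}$$

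*Step 2: the class $E_\infty$.* Here $P(E_\infty)\le u_J$. Take $u=u_J$ in Lemma 1. Each of the following events has probability at least $1-\beta$:

- $\phi(\omega_i)\le\Phi(\beta/N)$ for all $i$;
- at most $2Nu_J+t$ sample points lie in $E_\infty$;
- $\sum_iU(x',\omega_i)\le4b\,(Nu_J+h(\beta/N))$ for all $x'\in T(\beta/N)$.

The first is a union bound. The second is the exponential Markov inequality for a binomial variable. The third combines that inequality with Lemma 1 and a union bound.

Suppose all three occur. If $x'\in T(\beta/N)$ is nearest to $x$, then
$$|W(x,\omega_i)|\le m(u_J)+2\theta\sigma+U(x',\omega_i).$$
Lemma 1 also gives $\mathbb E[|W|1_{E_\infty}]\le2u_Jm(u_J)$. Hence

$$\sup_X|S_{E_\infty}|\le C\big(Nu_Jm(u_J)+t\,m(u_J)+b\,h(\beta/N)\big).$$

If $J\ge1$, then $t\le Nu_J$. If $J=0$, then $t\,m(u_J)\le Cb\log(e/\theta)\,h(\beta/N)$. Moreover $\psi=m$ on $(0,u_{J+1}]$, so $u_Jm(u_J)\le4\int_0^{u_0}\psi$. Thus, with probability at least $1-3\beta$,

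$$\sup_X|S_{E_\infty}|\le CN\int_0^{u_0}\psi+Cb\log(e/\theta)\,h(\beta/N).\tag{9}$$

*Step 3: the coarse net.* By (A2) and (5), with probability at least $1-2\beta$,

$$\max_{x'\in T(u_0)}|S_\Omega(x')|\le\sigma\sqrt{2Nh(u_0)}+b\,h(u_0).$$

For $x\in X$ with nearest point $x'\in T(u_0)$,

$$|S_\Omega(x)|\le|S_\Omega(x')|+|S_{E_0}(x)-S_{E_0}(x')|+2\sum_{j=1}^J\sup_X|S_{E_j}|+2\sup_X|S_{E_\infty}|.$$

Lemma 2 with $v=1$ and $j=0$ bounds the second term by $C\theta\sigma(\sqrt{Nh(u_0)}+h(u_0))$, outside an event of probability $\beta$. Inserting (8), (9) and $h(u_0)\le h(\beta/N)$ gives (7). The failure probabilities add up to at most $8\beta$. □

Our main upper bound is the case $\theta=1$.

**Proposition 2** *Suppose (A1)–(A3) hold, $\beta\in(0,1/4]$ and $N\rho\ge1$. Then for every $q$ and every $\epsilon\ge CR_N(\beta)$,*

$$\Pr\{X^{-\epsilon}\subseteq X_N^0\subseteq X^\epsilon\}\ge\Pr\{\Delta_N\le\epsilon\}\ge1-8\beta.$$

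**Proof.** With $\theta=1$ we have $h=ka+t$ and $u_0=\rho/4$. The second term of (7) is clearly at most $CR_N(\beta)$. So is the third, because
$$\min\{1,\sqrt{y_1+y_2}\}\le\min\{1,\sqrt{y_1}\}+\sqrt{y_2}\qquad\text{and}\qquad\int_0^\rho m(u)u^{-1/2}\,du=36\sigma.$$

It remains to bound the first term. If $Nu_0\ge h(u_0)$, it is at most $Cu_0\psi(u_0)\le C\int_0^{u_0}\psi$. Otherwise it is at most $Cb\,h(u_0)/N\le Cb\,h(\beta/N)/N$. □

If $\mathbb E[\phi^p]\le L^p$ for some $p>0$, then (A3) holds with $\Phi(u)=Lu^{-1/p}$. In this case the result can be put in the form of (3).

**Proposition 3** *Suppose (A1)–(A3) hold with $\Phi(u)=Lu^{-1/p}$, where $L,p>0$. For each $\delta\in(0,1]$ there are positive constants $K_\delta,C_\delta,c_\delta$, depending only on $\delta$, such that with*

$$\Lambda:=\log\Big(e+\frac{DL}\sigma\Big)+\frac2p\log\frac b\sigma+K_\delta\Big(1+\frac1p\Big)$$

*the following hold.*

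*(1) Convergence rate: if $0<\epsilon\le c_\delta\sigma^2/(b(1+k/p))$, then for every $N$,*

$$\Pr\{X^{-\epsilon}\subseteq X_N^0\subseteq X^\epsilon\}\ge1-8e^{k\Lambda}\exp\Big(-\frac{N\epsilon^2}{(2+\delta)\sigma^2}\Big).$$

*(2) Sample size: if $0<\epsilon\le\sigma^2/b$, $\beta\in(0,1/4]$ and $H:=k\Lambda+t$, then $\Pr\{\Delta_N\le\epsilon\}\ge1-8\beta$ whenever*

$$N\ge\frac{(2+\delta/2)\sigma^2H}{\epsilon^2}+\frac{C_\delta b}{\epsilon}\Big(H+\frac kp(t+\log H)\Big).$$

**Proof.** Take $K_\delta:=\log(4/\theta)$, with $\theta$ chosen below. Then $k/p\le H$, and for $u\le u_0$,

$$h(u)\le H+\frac kp\log\frac{u_0}u\le H\log\frac{eu_0}u.$$

The integral in (7) is therefore at most $C\sqrt\theta\log(e/\theta)\,\sigma\sqrt{H/N}$. Since $\log(Nu_0)\le\log H+\sqrt{Nu_0/H}$, we also have

$$b\,h(\beta/N)\le b\Big(H+\frac kp(t+\log H)\Big)+\sigma\sqrt{\theta NH}.$$

Choose $\theta$ small enough in terms of $\delta$. Then (7) gives $\Delta_N\le A_1/\sqrt N+A_2/N$, where

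$$A_1^2=(2+\delta/2)\sigma^2H,\qquad A_2=C\log(e/\theta)\,b\Big(H+\frac kp(t+\log H)\Big).$$

This bound is at most $\epsilon$ once $N\ge A_1^2/\epsilon^2+2A_2/\epsilon$. The requirement $N\ge1/(\theta\rho)$ holds for $C_\delta\ge1/\theta$, because $b/\epsilon\ge1/\rho$. This proves statement (2).

For statement (1), put $t:=N\epsilon^2/((2+\delta)\sigma^2)-k\Lambda$. The claim is trivial if $t<\log4$. Otherwise $H+(k/p)(t+\log H)\le2(1+k/p)H$, so the hypotheses of statement (2) hold when $c_\delta$ is small. □

The number $2$ in the exponent cannot be lowered, as a single Gaussian variable shows.

### 2.2 CVaR Constrained Problems

Let $\eta:=1-\alpha\in(0,1/2]$ and

$$F(x,s,\omega):=s+\eta^{-1}[G(x,\omega)-s]_+.$$

Write $\bar F$ for the expectation of $F$ and $F_N$ for its sample average. By [11], $\mathrm{CVaR}_\alpha[G(x,\omega)]=\min_s\bar F(x,s)$. Define

$$Y^\epsilon:=\{x\in X:\min_s\bar F(x,s)\le q+\epsilon\},\qquad Y_N^0:=\{x\in X:\min_sF_N(x,s)\le q\}.$$

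**Proposition 4** *Suppose (A1)–(A3) hold with $\Phi(u)=Lu^{-1/p}$. Put*

$$\gamma:=6b\log\frac e\eta,\qquad H:=k\Big[\log\Big(e+\frac{DL}b\Big)+\Big(1+\frac1p\Big)\log\frac e\eta\Big]+t.$$

*If $0<\epsilon\le\gamma$ and $\beta\in(0,1/4]$, then $\Pr\{Y^{-\epsilon}\subseteq Y_N^0\subseteq Y^\epsilon\}\ge1-8\beta$ whenever*

$$N\ge C\Big[\frac{\gamma^2H}{\eta\epsilon^2}+\frac{\gamma k\,(t+\log H)}{p\,\eta\,\epsilon}\Big].$$

**Proof.** We apply Proposition 3 to $F$ on the set

$$X':=\{(x,s)\in X\times\mathbb R:\bar F(x,s)\le g(x)+5\gamma\}.$$

By (6), $\Pr\{Z>\gamma+z\}\le\eta e^{-z/(2b)}$ for $z\ge0$. Taking $s=g(x)+\gamma$ shows that $\min_s\bar F(x,s)\le g(x)+2\gamma$.

Write $r:=s-g(x)$. Jensen's inequality and $\eta\le1/2$ give $\bar F(x,s)-g(x)\ge|r|$. So on $X'$ we have $|r|\le5\gamma$, and $V:=[Z-r]_+$ satisfies

$$\mathbb EV\le10\eta\gamma,\qquad V\le\min\{V,6\gamma\}+[Z-\gamma]_+.$$

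Hence $\mathbb EV^n\le\eta\,n!\,(C\gamma)^n$. Thus $F$ satisfies (A2) on $X'$ with $b':=C\gamma/\eta$ and $\sigma':=b'\sqrt\eta$.

Let $L_0:=4^{1/p}L+\gamma/D$, and use the norm $\|x\|+|s|/L_0$. Conditioning on $\{\phi\le\Phi(1/4)\}$ shows that $g$ oscillates by at most $D\Phi(1/4)+4\sigma$ on $X$. Hence $X'$, which is compact by continuity, has diameter at most $12D$. The modulus of $F$ is at most $\max\{\phi,L_0\}/\eta$, so (A3) holds with the function $(L_0/\eta)u^{-1/p}$. Proposition 3(2) with $\delta=1$ now gives $\sup_{X'}|F_N-\bar F|\le\epsilon$ with probability at least $1-8\beta$.

Fix $x$ on this event. The section of $X'$ at $x$ is an interval. At its endpoints $F_N\ge g(x)+4\gamma$, while at the minimizer of $\bar F(x,\cdot)$ we have $F_N\le g(x)+3\gamma$. By convexity, $F_N(x,\cdot)$ attains its minimum over $\mathbb R$ in this interval. The minima of $F_N(x,\cdot)$ and $\bar F(x,\cdot)$ therefore differ by at most $\epsilon$. □

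Proposition 3 of [13] concerns the feasible region in $(x,s)$ and needs exponential moments of the modulus and of an envelope. Its variance parameter can be of order $\eta^{-2}$. For the region in $x$, Proposition 4 has order $\eta^{-1}$ up to logarithms. This order was known for a single bounded random variable [14].

## 3 Lower Bounds

Fix $k$, the norm, $D$, $\sigma$, $b$ and $\Phi$. Let $P_N(\epsilon)$ be the supremum of the probability that (2) fails, taken over all $q$ and all problems satisfying (A1)–(A3) with these parameters. It is nonincreasing in $\epsilon$.

**Proposition 5** *Suppose $\Phi(u)\ge b^2/(\sigma D)$ for all $u<\rho$. If $N\rho\ge k\log^2(ek)$ and $\beta\in(0,1/4]$, then*

$$P_N\big(cR_N(\beta)\big)\ge c\beta.$$

**Proof.** All our examples have $g\equiv0$. With $q=\epsilon$ we get $X^{-\epsilon}=X$, so (2) fails whenever $\max_Xg_N>\epsilon$. It thus suffices to give, for each term of (4), an example in which $\max_Xg_N$ exceeds $c$ times that term with probability at least $c\beta$.

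Let $I$ denote the last term of (4). Since $N\rho\ge k$, we have $I\ge b\sqrt{k\rho/N}$. Put $y(u):=1+\log(D\Phi(u)/b)$. The assumption on $\Phi$ gives $D\Phi(u)/\sigma\le(D\Phi(u)/b)^2$, so

$$y(u)\ge1\quad\text{and}\quad a(u)\le2y(u)\qquad(u<\rho).$$

We repeatedly use $z^ne^{-z}\le n!$ for $z\ge0$.

*The first term.* Let $X$ be a point and let $G$ be centered Gaussian with variance $\sigma^2$. Then (A2) holds and $\Pr\{g_N>\sigma\sqrt{t/N}\}\ge ce^{-t}$.

*The second and third terms.* Let $u:=\beta/N\le\rho e^{-t}$, and let $X$ have $M$ points. With probability $1-u$ the scenario is the zero function. Otherwise it equals $\pm z$, with a fair sign, at one uniformly chosen point, and vanishes elsewhere. Then $\mathbb E|G|^n=uz^n/M$. With probability at least $N(u/2)(1-u)^{N-1}\ge\beta/4$, exactly one sampled scenario is nonzero and its sign is positive. In that case $\max_Xg_N=z/N$.

For the second term take $M=1$ and $z=bt/2$. Then $uz^n\le\rho\,n!\,(b/2)^n$, which gives (A2).

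For the third term write $y=y(u)$. If $y<4\log k$, this term is at most $8bk(\log k)/N\le8I$, and the last construction below covers it. Otherwise take $z:=bky/32$. Choose $X$ in a ball of radius $D/2$, with pairwise distances at least $z/\Phi(u)$ and

$$M\ge\Big(\frac{D\Phi(u)}{2z}\Big)^k=\Big(\frac{16e^{y-1}}{ky}\Big)^k\ge e^{ky/2}.$$

The last inequality uses $e^{y/4}\ge\max\{k,y/4\}$. A nonzero scenario has modulus at most $\Phi(u)$, so (A3) holds. Also $uz^n/M\le\rho\,n!\,(b/16)^n$, so (A2) holds.

*The last term.* We first discretize the integral. For $j\ge1$ put

$$p_j:=\rho4^{-j},\qquad w_j:=\max_{1\le i\le j}\{y(p_i)+3-3i\},\qquad d_j:=w_j-w_{j-1},$$

with $w_0:=0$. Then $d_1\ge1$, $d_j\ge0$ and $a(p_j)\le2w_j+6j$. Let

$$e_j:=\min\{p_j,\sqrt{kd_jp_j/N}\},$$

and note that $e_1\ge\frac14\sqrt{k\rho/N}$. From $\sqrt{w_j}\le\sum_{i\le j}\sqrt{d_i}$ we obtain

$$\min\{p_j,\sqrt{kw_jp_j/N}\}\le\sum_{i\le j}2^{i-j}e_i.$$

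The integrand in $I$ is nonincreasing, and therefore

$$I\le Cb\sum_{j\ge1}j\min\Big\{p_j,\sqrt{\frac{k\,a(p_j)p_j}{N}}\Big\}\le Cb\sum_{j\ge1}je_j+Cb\sqrt{\frac{k\rho}N}\le Cb\sum_{j\ge1}je_j.\tag{10}$$

The last series converges. Choose a finite set $\mathcal J\ni1$ of indices with $d_j>0$ that carries at least half of its sum.

We next build $X$ with one digit for each $j\in\mathcal J$. The unit ball contains a set $Q_j$ of $2^{\ell_j}$ points at pairwise distances at least $e^{-d_j}$, for some integer $\ell_j\ge\max\{1,kd_j/2\}$. Label the points of $Q_j$ by the vectors in $\{-1,1\}^{\ell_j}$. Put

$$\lambda_j:=\tfrac D4\,8^{-(j-1)}e^{-w_{j-1}},\qquad X:=\Big\{\sum_{j\in\mathcal J}\lambda_jv_j:\ v_j\in Q_j\Big\}.$$

Since $\lambda_{j+1}\le\lambda_j/8$, the diameter of $X$ is at most $4D/7$. If two digit sequences first differ at $i$, the corresponding points are at distance at least

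$$\lambda_ie^{-d_i}-2\sum_{l>i}\lambda_l\ge8\lambda_{i+1}-\tfrac{16}7\lambda_{i+1}\ge4\lambda_{i+1}.$$

So the digits of a point are unique, and points with different $j$th digits are at distance at least $D8^{-j}e^{-w_j}$.

Let $\kappa:=1/110$ and $z_j:=\kappa bj$. For each $j\in\mathcal J$, a scenario has *level* $j$ with probability $p_j/2$. With the remaining probability it is the zero function. A scenario of level $j$ draws a uniform index $l\in\{1,\dots,\ell_j\}$ and a fair sign $\xi$. Its value at $x$ is $z_j\xi$ times the $l$th entry of the label of the $j$th digit of $x$.

Assumption (A2) holds because, for $n\ge2$,

$$\mathbb E|G|^n\le\frac\rho2(\kappa b)^n\sum_{j\ge1}j^n4^{-j}\le\frac\rho2(\kappa b)^n\,n!\sum_{j\ge1}(e/4)^j\le\frac\rho2\,n!\,b^n.$$

For $j\in\mathcal J$ we have $d_j>0$, so $w_j=y(p_j)+3-3j$. A scenario of level $j$ therefore has modulus at most

$$\frac{2z_j8^je^{w_j}}D=2\kappa e^4\,j\,(8e^{-3})^j\,\Phi(p_j)\le\Phi(p_j).$$

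A modulus above $\Phi(v)$ can only occur at a level with $p_j<v$. These levels have total probability less than $v$, so (A3) holds.

Finally, let $S_{j,l}$ be the sum of the signs of the sampled scenarios with level $j$ and index $l$. All labels can be chosen independently, so

$$V:=N\max_Xg_N=\sum_{j\in\mathcal J}z_j\sum_{l=1}^{\ell_j}|S_{j,l}|.$$

With $\mu_j:=Np_j/(2\ell_j)$ we have $\mathbb ES_{j,l}^2=\mu_j$ and $\mathbb ES_{j,l}^4\le\mu_j+3\mu_j^2$. Hölder's inequality gives $\mathbb E|S_{j,l}|\ge\frac12\min\{\mu_j,\sqrt{\mu_j}\}$. Hence

$$\mathbb EV\ge\frac{\kappa bN}4\sum_{j\in\mathcal J}je_j.$$

By (10), $\mathbb EV\ge cNI$. The term $j=1$ alone gives $\mathbb EV\ge\kappa\sigma\sqrt N/16$.

Replacing one scenario changes $V$ by at most the sum of the amplitudes of the old and the new scenario. The Efron–Stein inequality [2, Theorem 3.1] thus gives

$$\operatorname{Var}V\le N\sum_jp_jz_j^2\le\kappa^2\sigma^2N\le256\,(\mathbb EV)^2.$$

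By Cantelli's inequality, $\Pr\{V>\mathbb EV/2\}\ge1/1025$, which completes the proof. □

Propositions 2 and 5 identify exactly what is needed of the modulus for each mode of convergence.

**Proposition 6** *Let $\phi_0\ge b^2/(\sigma D)$ be a finite random variable, and let $\Phi(u):=\inf\{z:\Pr\{\phi_0>z\}\le u\}$. Then:*

*(1) $P_N(\epsilon)\to0$ for every $\epsilon>0$ if and only if $\Pr\{\log\phi_0>y\}=o(1/y)$;*

*(2) $\lim_{K\to\infty}\limsup_{N\to\infty}P_N(K/\sqrt N)=0$ if and only if $\Pr\{\log\phi_0>y\}=O(1/y^2)$;*

*(3) $P_N(\epsilon)$ decays exponentially in $N$ for every $\epsilon>0$ if and only if $\mathbb E[\phi_0^p]<\infty$ for some $p>0$.*

**Proof.** As $u\to0$, the three conditions on $\phi_0$ are equivalent, respectively, to

$$a(u)=o(1/u),\qquad a(u)=O(u^{-1/2}),\qquad a(u)=O(\log(1/u)).$$

The integral in (4) always tends to zero, by dominated convergence. It is $O(N^{-1/2})$ if $a(u)=O(u^{-1/2})$. So for each fixed $\beta$, the first condition gives $R_N(\beta)\to0$ and the second gives $R_N(\beta)=O(N^{-1/2})$. Proposition 2 then proves sufficiency in (1) and (2).

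Conversely, Proposition 5 gives $P_N(cR_N(1/4))\ge c/4$ for large $N$. The properties in (1) and (2) therefore force $a(1/(4N))=o(N)$ and $a(1/(4N))=O(\sqrt N)$, respectively. Since $a$ is monotone, necessity follows.

Sufficiency in (3) follows from Proposition 3 and monotonicity in $\epsilon$. For necessity, suppose $P_N(1)\le e^{-2\zeta N}$ for some $\zeta>0$ and all large $N$. Proposition 5 with $\beta=e^{-\zeta N}$ forces $cR_N(\beta)<1$ for large $N$. Hence $a(e^{-\zeta N}/N)=O(N)$, and so $a(u)=O(\log(1/u))$. □

Formula (4) also gives the intermediate rates. If $\Pr\{\log\phi_0>y\}$ is of order $y^{-\tau}$ with $1<\tau<2$, then $R_N(\beta)$ is of order $N^{1/\tau-1}$ for fixed $\beta$.

## 4 A Portfolio Selection Example

Heavy-tailed moduli arise with simple constraints. Let $X$ be the unit simplex in $\mathbb R^k$, $k\ge2$, with the $\ell_1$ norm. Let the gross returns be $r_j=e^{\xi_j}$, where the $\xi_j$ are independent with density $e^{-|y|/s}/(2s)$. A lower bound on expected logarithmic growth is a constraint of the form (1) with

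$$G(x,r)=-\log(r^\top x).$$

Differentiating along an edge of the simplex shows that every Lipschitz modulus is at least $|r_1/r_2-1|/2$. This variable has no MGF that is finite near zero, so the hypotheses behind (3) fail for every $s>0$. For $s\ge1$ it is not even integrable, and the second-moment results of [6,8] do not apply either.

On the other hand, $|G|\le\max_j|\xi_j|$, so (A2) holds with $\sigma=b=Cs\log(ek)$. The function $\phi:=\max_jr_j/\min_jr_j$ is a Lipschitz modulus, and for $p=1/(2s)$,

$$\mathbb E[\phi^p]\le\sum_{i\ne j}\mathbb E\,e^{p(\xi_i-\xi_j)}\le2k^2.$$

Propositions 3 and 4 therefore apply with $L=(2k^2)^{2s}$. For every $s>0$, they give exponential convergence for both the expected value constraint and the corresponding CVaR constraint.

## 5 Conclusions

Under a pointwise Bernstein condition, formula (4) bounds the error of the SAA feasible region for every distribution of the Lipschitz modulus. Above the thresholds of Proposition 5, it is the worst-case error up to absolute constants in the error and the failure probability. For exponential convergence, the exponential moment assumed in [13] can be replaced by a moment of any positive order, and in the worst case no weaker tail condition suffices.

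We have not optimized the absolute constants, and we do not claim that the CVaR bound is sharp. The lower bounds use finite decision sets that depend on $N$. They leave open how much can be gained from further structure, such as convexity.
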